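\documentclass[11pt,a4paper]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newtheorem*{question*}{Question}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{\dot H_{1/2}}
\newcommand{\Ha}{\mathfrak{H}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathscr{M}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\En}{\mathscr{E}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Stability of the Gaussian bound]{Stability of the Gaussian bound for multiplicative functionals: Toeplitz determinants and the sine-process}
\author{Claude}
\date{Autonomous unpublished manuscript}

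\begin{abstract}
For real observables of Sobolev regularity $1/2$, the Borodin--Okounkov--Geronimo--Case formula and Bufetov's formula for the sine-process bound the expectation of a multiplicative functional by its Gaussian counterpart. We compare the logarithmic deficit in this bound with the distance to the set of extremal observables. For Toeplitz determinants of order $n$, the deficit is at least $1/(n+1)$ times the squared Sobolev distance, and this constant is optimal for every $n$. For the sine-process, an example shows that the deficit gives no control of the distance in the Sobolev norm, or in any Besov norm $\dot B_p^{1/p}$ with $2\le p<\infty$. It does control the distance in BMO: when BMO is normed by Hankel operators, the least deficit at distance at least $r$ lies between $r^2/4$ and $r^2$, and is asymptotic to $r^2$ as $r\to0$ and as $r\to\infty$.\\[2pt]
MSC: 60B20, 47B35, 26D10\\
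Keywords: sine-process, multiplicative functional, Toeplitz determinant, Hankel operator, Lebedev--Milin inequality, stability
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Statement of the main results}

Bufetov~\cite{Bufetov} writes the expectation of a regularized multiplicative functional of the sine-process as a Gaussian factor times a Fredholm determinant. For a real observable the determinant does not exceed one, so the Gaussian factor is an upper bound. This bound is attained on an infinite-dimensional nonlinear family of observables. We ask how far it can be improved away from that family.

Let $\E$ denote expectation under the sine-process, the determinantal process on $\R$ with kernel $\sin\pi(x-y)/\pi(x-y)$. Write $\widehat f(s)=\int e^{-isx}f(x)\,dx$. Let $\Ha(f)$ be the Hankel operator in $L_2(0,\infty)$ with kernel $\widehat f(s+t)/2\pi$. For real $f$ put
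\begin{equation*}
Q(f)=\|\Ha(f)\|_{\HS}^2=\frac1{4\pi^2}\int_0^\infty s|\widehat f(s)|^2\,ds
=\frac1{8\pi^2}\iint_{\R^2}\frac{|f(x)-f(y)|^2}{|x-y|^2}\,dx\,dy.
\end{equation*}
Throughout the paper, $\dH(\R)$ is the Hilbert space of \emph{real} functions with $Q(f)<\infty$, taken modulo constants. Smooth compactly supported functions are dense in it. For such functions set $\overline S_f(X)=\sum_{x\in X}f(x)-\int f$, and extend the map $f\mapsto\overline S_f$ to $\dH(\R)$ by continuity in mean square.

Split $f=f_++f_-$ into positive and negative frequencies, with $f_-=\overline{f_+}$, and let $h=e^{f_--f_+}$. After a dilation of the frequency variable, Theorem~1 and Corollary~1 of~\cite{Bufetov} state that, for $f\in\dH(\R)$,
\begin{equation}\label{eq:bufetov}
\E\exp\overline S_f=e^{Q(f)}\det\bigl(1-\chi_{(2\pi,\infty)}\Ha(h)\Ha(h)^*\chi_{(2\pi,\infty)}\bigr).
\end{equation}
Since $|h|=1$, the \emph{deficit}
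\begin{equation*}
\Delta(f)=Q(f)-\log\E\exp\overline S_f
\end{equation*}
is nonnegative. By Proposition~\ref{prop:equality} below, it vanishes exactly on the set
\begin{equation*}
\M=\bigl\{f\in\dH(\R):\ \supp\widehat{e^{-f}}\subset[-2\pi,2\pi]\bigr\},
\end{equation*}
where $e^{-f}$ is regarded as a tempered distribution.

Replacing the Hilbert--Schmidt norm by the operator norm, set
\begin{equation*}
\|f\|_*=\|\Ha(f)\|\le Q(f)^{1/2},\qquad d_*(f)=\inf_{f_0\in\M}\|f-f_0\|_*.
\end{equation*}
By the theorems of Nehari and Fefferman, $\|\cdot\|_*$ is equivalent on real functions to the norm of the space BMO; see~\cite{Peller}.

\begin{theorem}\label{thm:bmo}
Every real $f\in\dH(\R)$ satisfies
\begin{equation}\label{eq:bmo}
\Delta(f)\ge2\log\cosh d_*(f),\qquad \sqrt{\Delta(f)}\ge d_*(f)-\pi.
\end{equation}
In the opposite direction, for every $r>0$,
\begin{equation}\label{eq:bmo-sharp}
\inf\{\Delta(f):d_*(f)\ge r\}\le r^2.
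\end{equation}
\end{theorem}

The infimum in~\eqref{eq:bmo-sharp} is therefore asymptotic to $r^2$ both as $r\to0$ and as $r\to\infty$.

\begin{corollary}
Every real $f\in\dH(\R)$ satisfies
\begin{equation*}
\E\exp\overline S_f\le\exp\bigl(Q(f)-\tfrac14d_*(f)^2\bigr).
\end{equation*}
\end{corollary}

\begin{proof}[Proof of the corollary]
If $d_*(f)\ge2\pi$, use the second inequality in~\eqref{eq:bmo}. Otherwise use the first. The function $2\log\cosh\sqrt s-s/4$ is concave and is nonnegative at $s=0$ and $s=4\pi^2$, hence also between these points.
\end{proof}

One would expect the distance to be measured in the Sobolev norm $Q^{1/2}$ itself. This is impossible, even if the Sobolev norm is weakened to any of the Besov norms
\begin{equation*}
[f]_p=\biggl(\iint_{\R^2}\frac{|f(x)-f(y)|^p}{|x-y|^2}\,dx\,dy\biggr)^{1/p},\qquad 2\le p<\infty.
\end{equation*}
For real $f$, Peller's theorem~\cite{Peller} makes $[f]_p$ equivalent to the Schatten $p$-norm of $\Ha(f)$. Thus Theorem~\ref{thm:bmo} concerns the endpoint $p=\infty$ of this scale.

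\begin{theorem}\label{thm:failure}
For every $\delta>0$ there are real Schwartz functions $f_L$, $L\ge1$, such that $\Delta(f_L)\le\delta$ for all $L$, while for every $p\in[2,\infty)$
\begin{equation*}
\lim_{L\to\infty}\ \inf_{f_0\in\M}[f_L-f_0]_p=\infty.
\end{equation*}
\end{theorem}

Stability in the Sobolev norm is lost only in the scaling limit. For finitely many particles it holds globally, and we find the best constant.

Let $\T$ be the unit circle. Let $\dH(\T)$ be the space of real functions $F=\sum\widehat F(k)z^k$ with $\widehat F(0)=0$ and
\begin{equation*}
Q(F)=\sum_{k>0}k|\widehat F(k)|^2<\infty.
\end{equation*}
The $n\times n$ Toeplitz determinant $D_n(e^F)$ is the expectation of $\prod e^{F(z_j)}$, where $z_1,\dots,z_n$ are the eigenvalues of a Haar unitary matrix. The deficit
\begin{equation*}
\Delta_n(F)=Q(F)-\log D_n(e^F)
\end{equation*}
is the error in the Strong Szeg\H{o} Theorem. Let $\M_n$ consist of the functions $-2\log|q|$, where $q$ is a polynomial of degree at most $n$ with $q(0)=1$ and without zeros in the closed unit disc.

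\begin{theorem}\label{thm:circle}
For every $n\ge1$ and every real $F\in\dH(\T)$,
\begin{equation}\label{eq:circle}
\frac1{n+1}\inf_{F_0\in\M_n}Q(F-F_0)\le\Delta_n(F)\le\inf_{F_0\in\M_n}Q(F-F_0).
\end{equation}
Both constants are optimal. The left inequality is an equality for the function $F=-2\log|1-az^{n+1}|$ whenever $a>0$ is small enough in terms of $n$.
\end{theorem}

In both settings the deficit is a function of the singular values of a Hankel operator with a unimodular symbol, and it vanishes when the symbol is inner. We obtain a nearby extremal from an almost best uniform analytic approximation of the symbol. On the circle, division by the inner factor of the approximant costs at most $n$ extra singular values, none exceeding the error of approximation. This accounts for the constant $n+1$.

\subsection{Historical remarks}

The inequality $\Delta_n\ge0$ and its extremals, the logarithms of Bernstein--Szeg\H{o} weights, are classical; see~\cite[Chapters 2 and 6]{Simon}. Proposition~\ref{prop:equality} is the continual form of this description. The determinantal expression for $\Delta_n$ is due to Geronimo and Case~\cite{GC} and to Borodin and Okounkov~\cite{BO}. Basor and Chen~\cite{BC} obtained a version of~\eqref{eq:bufetov} under stronger assumptions. The remainder for the sine-$\beta$ processes with $\beta\le2$ has since been studied, for dilations of a fixed observable, by Gorbunov~\cite{Gorbunov} and by Bufetov and Gorbunov~\cite{BG}.

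For $n=1$, the inequality $\Delta_1\ge0$ is that of Lebedev and Milin. Osgood, Phillips and Sarnak~\cite{OPS} proved that $\Delta_1(F)\ge Q(F)/2$ when the first Fourier coefficient of $e^F$ vanishes. This constraint can be met by a M\"obius transformation, so the lower bound in~\eqref{eq:circle} is known for $n=1$; compare Carlen~\cite{Carlen} for such deductions of stability. Widom~\cite{Widom88} derived their inequality from Szeg\H{o}'s theorem and extended it. In our notation, his result says that $\Delta_n(F)\ge Q(F)/(n+1)$ if the Fourier coefficients of $e^F$ of orders $1,\dots,n$ vanish. This is the closest predecessor of Theorem~\ref{thm:circle}. For $n\ge2$ the M\"obius group is too small to meet Widom's constraints. I know of no earlier unconstrained stability estimate for $n\ge2$ or for the sine-process.

The tools are classical. Factoring an analytic approximant of a unimodular function goes back to Helson and Szeg\H{o}~\cite{HS}. The functions $a,b$ of Section~\ref{sec:large} are a half-plane version of the coefficients in the Adamyan--Arov--Krein parametrization~\cite{AAK}. Standard facts about Hardy spaces can be found in~\cite{Garnett}.

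\section{Beginning of the proofs: Hankel operators with unimodular symbols}

Let $\HH^2$ and $\HH^\infty$ be the Hardy spaces of the disc or of the upper half-plane. Let $P_+$ be the orthogonal projection of $L_2$ onto $\HH^2$, and let $P_-=1-P_+$. For $\varphi\in L_\infty$ define
\begin{equation*}
\Gamma_\varphi\xi=P_-(\varphi\xi),\qquad\xi\in\HH^2.
\end{equation*}
We have $\Gamma_\varphi=0$ if and only if $\varphi\in\HH^\infty$. For $k\in\HH^\infty$,
\begin{equation}\label{eq:hankel}
\|\Gamma_\varphi\|\le\|\varphi-k\|_\infty,\qquad\Gamma_{\varphi k}\,\xi=\Gamma_\varphi(k\xi).
\end{equation}
On the line, $\Gamma_\varphi$ has the same singular values as $\Ha(\overline\varphi)$. In particular, $\|\Gamma_f\|=\|f\|_*$ for bounded $f\in\dH(\R)$.

Suppose that $|u|=1$ and that $\Gamma_u$ is a Hilbert--Schmidt operator with singular values $s_1(u)\ge s_2(u)\ge\dots$. Put
\begin{equation*}
\En(u)=-\log\det(1-\Gamma_u^*\Gamma_u)=-\sum_{j\ge1}\log\bigl(1-s_j(u)^2\bigr).
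\end{equation*}
In this notation, formula~\eqref{eq:bufetov} and the Borodin--Okounkov--Geronimo--Case formula for real observables \cite[Corollary~2]{Bufetov} become
\begin{align}
\Delta(f)&=\En(u_f),&u_f&=e^{2\pi ix}e^{f_+-f_-},\label{eq:E-line}\\
\Delta_n(F)&=\En(u_F),&u_F&=z^ne^{F_+-F_-}.\label{eq:E-circle}
\end{align}
Both deficits are finite, so $\|\Gamma_{u_f}\|<1$ and $\|\Gamma_{u_F}\|<1$.

We also need the case $n=0$, which is Widom's formula~\cite{Widom76} for the constant in the Strong Szeg\H{o} Theorem. If $G\in\dH(\T)$ and $G_+$ is continuous, then
\begin{equation}\label{eq:widom}
\En(e^{G_+-G_-})=Q(G).
\end{equation}
The Cayley transform preserves $Q$ and the singular values of Hankel operators. Hence~\eqref{eq:widom} also holds for $G\in\dH(\R)$ with $G_+\in C_0(\R)$.

\begin{proposition}\label{prop:equality}
For $f\in\dH(\R)$, the conditions $\Delta(f)=0$, $u_f\in\HH^\infty$ and $f\in\M$ are equivalent.
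\end{proposition}

\begin{proof}
The first two are equivalent by~\eqref{eq:E-line}. The Lebedev--Milin inequality and the Cayley transform give $e^{-f}/(x+i)\in L_2(\R)$. Thus $O=e^{-2f_+}/(x+i)$ is an outer function in $\HH^2$. By Smirnov's theorem, $u_f\in\HH^\infty$ if and only if the function
\begin{equation*}
v=u_fO=\frac{w}{x+i},\qquad w=e^{2\pi ix}e^{-f},
\end{equation*}
belongs to $\HH^2$. We have $\widehat w=i(\widehat v\,'+\widehat v)$, and $e^{-s}$ is not square-integrable on $(-\infty,0)$. So $\widehat v$ vanishes on $(-\infty,0)$ if and only if $\widehat w$ does, that is, if and only if the spectrum of $e^{-f}$ lies in $[-2\pi,\infty)$. It remains to note that the spectrum of a real function is symmetric.
\end{proof}

The functions $\log\E\exp\overline S_f$ and $\log D_n(e^F)$ are convex and lie between $0$ and $Q$. They are therefore continuous on $\dH(\R)$ and $\dH(\T)$, as are the distances in~\eqref{eq:bmo} and~\eqref{eq:circle}. Consequently, in proving these inequalities we may assume that $F$ is smooth and that $f$ is smooth and compactly supported.

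Let $\W\subset C_0(\R)$ be the algebra of complex functions $\varphi$ with $\varphi,\varphi'\in L_2(\R)$, and let $\W_+=\W\cap\HH^2\subset\HH^\infty$. The projections $P_\pm$ preserve $\W$. So does multiplication by a bounded function with bounded derivative. We use Nehari's theorem in the following standard form.

\begin{lemma}\label{lem:nehari}
Let $\varphi\in C(\T)$ or $\varphi\in\W$, and let $\tau>\|\Gamma_\varphi\|$. Then $\|\varphi-k\|_\infty<\tau$ for some polynomial $k(z)$ in the first case, and for some $k\in\W_+$ in the second.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, the uniform distance from $\varphi$ to the indicated subspace is the supremum of $|\int\varphi\,d\nu|$ over annihilating measures $\nu$ of total variation one. By the theorem of F.~and M.~Riesz and factorization in $\HH^1$, such a measure has density $\xi\overline\eta$, where $\xi\in\HH^2$ and $\eta\perp\HH^2$ are unit vectors. Hence $|\int\varphi\,d\nu|=|\langle\Gamma_\varphi\xi,\eta\rangle|\le\|\Gamma_\varphi\|$.
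\end{proof}

\section{Toeplitz determinants: proof of Theorem~\ref{thm:circle}}

Let $F$ be smooth and write $u=u_F$. An element of $\M_n$ has the form $F_0=-2\log|q|$, where $q(z)=\prod_{j=1}^n(1-\overline{a_j}z)$ and $|a_j|<1$. Its symbol
\begin{equation*}
B=u_{F_0}=\frac{z^n\overline q}{q}=\prod_{j=1}^n\frac{z-a_j}{1-\overline{a_j}z}
\end{equation*}
is a Blaschke product of degree $n$, and all choices of zeros occur. Put $v=u\overline B$. By~\eqref{eq:widom},
\begin{equation}\label{eq:distance}
Q(F-F_0)=\En(v).
\end{equation}
Furthermore, $\Gamma_u\xi=\Gamma_v(B\xi)$. Multiplication by $B$ maps $\HH^2$ isometrically onto a subspace of codimension $n$, so the minimax principle gives
\begin{equation}\label{eq:interlace}
s_{j+n}(v)\le s_j(u)\le s_j(v),\qquad j\ge1.
\end{equation}
The right inequality yields $\En(u)\le\En(v)$, which is the upper bound in~\eqref{eq:circle}.

For the lower bound we must choose $B$. Take $\tau$ with $s_1(u)<\tau<1$. Lemma~\ref{lem:nehari} provides a polynomial $k$ with $|u-k|<\tau<|u|$ on $\T$. Then $k$ does not vanish on $\T$ and has the same winding number as $u$, namely $n$. So $k$ has exactly $n$ zeros in the disc. Let $B$ be the Blaschke product with these zeros. Since $k/B\in\HH^\infty$,
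\begin{equation}\label{eq:top}
s_1(v)\le\|u\overline B-k/B\|_\infty=\|u-k\|_\infty<\tau.
\end{equation}
In~\eqref{eq:distance}, estimate the first $n$ singular values by~\eqref{eq:top} and the others by~\eqref{eq:interlace}. This gives $Q(F-F_0)\le-n\log(1-\tau^2)+\En(u)$. Letting $\tau\downarrow s_1(u)$, we obtain
\begin{equation*}
\inf_{F_0\in\M_n}Q(F-F_0)\le\Delta_n(F)-n\log\bigl(1-s_1(u)^2\bigr)\le(n+1)\Delta_n(F).
\end{equation*}

We turn to optimality. Let $m>n$, $0<a<1$ and $F=-2\log|1-az^m|$. The nonzero Fourier coefficients of $F_+$ are $\widehat F(mj)=a^j/j$. The $n\times n$ Toeplitz matrix of $e^F$ is $(1-a^2)^{-1}$ times the identity. Hence
\begin{equation}\label{eq:example}
Q(F)=-m\log(1-a^2),\qquad\Delta_n(F)=\frac{m-n}{m}\,Q(F).
\end{equation}
We claim that $0$ is a nearest point of $\M_n$ to $F$ when $a$ is small in terms of $m$ and $n$. By the triangle inequality, only functions $F_0=-2\log|q|$ with $Q(F_0)\le4Q(F)$ need be considered, so $Q(F_0)$ is small. Since $q=\exp(-(F_0)_+)$, the coefficients of $q-1$ are polynomials without constant term in $\widehat{F_0}(1),\dots,\widehat{F_0}(n)$. Thus $\|q-1\|_\infty^2\le C_nQ(F_0)$. The uniform expansion
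\begin{equation*}
(F_0)_+=-\log q=1-q+O(\|q-1\|_\infty^2)
\end{equation*}
now shows that $|\widehat{F_0}(l)|\le C_n'Q(F_0)$ for all $l>n$. Therefore
\begin{equation*}
Q(F-F_0)-Q(F)\ge Q(F_0)-2m\sum_{j\ge1}a^j|\widehat{F_0}(mj)|
\ge\Bigl(1-\frac{2mC_n'a}{1-a}\Bigr)Q(F_0),
\end{equation*}
which proves the claim. By~\eqref{eq:example}, the choice $m=n+1$ gives equality in the lower bound of~\eqref{eq:circle}. Letting $m\to\infty$ shows that the constant in the upper bound is optimal as well.\qed

\begin{remark*}
A smooth map $u\colon\T\to\T$ of degree $n\ge1$ equals some $u_F$ up to a constant factor. Its energy is $I(u)=\sum_{l\in\mathbb Z}|l||\widehat u(l)|^2=n+2\|\Gamma_u\|_{\HS}^2$. Summing squares in~\eqref{eq:interlace} and~\eqref{eq:top} gives
\begin{equation*}
\inf_BI(u\overline B)\le(n+1)\bigl(I(u)-n\bigr),
\end{equation*}
where $B$ runs over Blaschke products of degree $n$. For the additive distance $I(u-B)$, Deng, Sun and Wei~\cite{DSW} showed that such a uniform estimate holds in degree one and fails in degree two.
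\end{remark*}

\section{The sine-process: proof of Theorem~\ref{thm:bmo}}

In the first two subsections $f$ is smooth and compactly supported. We write
\begin{equation*}
\theta(x)=e^{2\pi ix},\qquad u=u_f,\qquad\varphi=u-\theta.
\end{equation*}
The function $\varphi$ and all its derivatives are square-integrable, $u'$ is bounded, and $\Gamma_\varphi=\Gamma_u$.

\subsection{The first inequality}

Take $R>0$ with $\tau=\tanh R>s_1(u)$. By Lemma~\ref{lem:nehari} there is $k\in\W_+$ with $\|\varphi-k\|_\infty<\tau$. Using the principal branch, set
\begin{equation*}
\lambda=\log\bigl(1-(\varphi-k)\overline u\bigr)\in\W,\qquad\lambda_\pm=P_\pm\lambda.
\end{equation*}
Then $ue^\lambda=\theta+k$. The real function $f_0=f-\lambda_--\overline{\lambda_-}$ belongs to $\W$, and
\begin{equation*}
u_{f_0}=u\,e^{\lambda_--\overline{\lambda_-}}=(\theta+k)\,e^{-\lambda_+-\overline{\lambda_-}}\in\HH^\infty.
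\end{equation*}
Thus $f_0\in\M$ by Proposition~\ref{prop:equality}. Since $\Gamma_{f-f_0}=\Gamma_\lambda$, we get
\begin{equation*}
d_*(f)\le\|\Gamma_\lambda\|\le\|\lambda+\log\cosh R\|_\infty.
\end{equation*}
Let $\alpha+i\beta$ be a value of $\lambda+\log\cosh R$, so that $|\beta|<\pi/2$. The inequality $|1-e^\lambda|\le\tanh R$ can be rewritten as $\cosh\alpha\le\cosh R\cos\beta$. The derivative of $s\mapsto\log\cosh\sqrt s$ is at most $1/2$, and $\beta^2/2\le-\log\cos\beta$. Hence
\begin{equation*}
\log\cosh\sqrt{\alpha^2+\beta^2}\le\log\cosh\alpha-\log\cos\beta\le\log\cosh R.
\end{equation*}
It follows that $d_*(f)\le R$. Letting $\tau\downarrow s_1(u)$, we find $\tanh d_*(f)\le s_1(u)$, and so
\begin{equation*}
\Delta(f)\ge-\log\bigl(1-s_1(u)^2\bigr)\ge2\log\cosh d_*(f).
\end{equation*}

\subsection{The second inequality}\label{sec:large}

The preceding argument uses only the largest singular value. To use all of them we construct a different extremal.

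\begin{lemma}\label{lem:aak}
There exist $a\in1+\W_+$ and $b\in\W_+$ such that the functions
\begin{equation*}
A=ua-\overline b,\qquad E=\overline a-ub
\end{equation*}
belong to $\HH^\infty$, the functions $a$ and $E$ have logarithms in $\W_+$, and
\begin{equation}\label{eq:aak}
A=u\overline E,\qquad aE+bA=|a|^2-|b|^2=1.
\end{equation}
\end{lemma}

\begin{proof}
The antilinear operator $J\xi=\overline{\Gamma_u\xi}$ acts in $\HH^2$ with norm $s_1(u)<1$. It maps $\HH^2$ boundedly into $\W_+$, because the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:smoothing}
\|J\xi\|_2^2+\|(J\xi)'\|_2^2\le C\|\xi\|_2^2\int_0^\infty(s+s^3)|\widehat\varphi(-s)|^2\,ds.
\end{equation}
Define
\begin{equation*}
b=(1-J^2)^{-1}\,\overline{P_-\varphi},\qquad a=1+Jb.
\end{equation*}
Then $a-1$ and $b=\overline{P_-\varphi}+J(a-1)$ lie in $\W_+$. Taking complex conjugates in these two relations, we find
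\begin{equation*}
A=\theta+P_+\bigl(\varphi+u(a-1)\bigr)\in\theta+\W_+,\qquad E=1-P_+(ub)\in1+\W_+.
\end{equation*}
The identities $A=u\overline E$ and $aE+bA=|a|^2-|b|^2$ follow from the definitions of $A$ and $E$. The function $aE+bA-1$ is thus real and belongs to $\HH^2$, so it is zero. This proves~\eqref{eq:aak}.

By~\eqref{eq:aak}, on the real line $|a|\ge1$ and $(|a|+|b|)|E|\ge1$. So $a$ and $E$ are continuous and nonvanishing on $\R\cup\{\infty\}$. Now apply the construction to $tf$, $0\le t\le1$. The function $\varphi$ depends continuously on $t$ in every Sobolev norm, and $\|J\|<1$ for each $t$. By~\eqref{eq:smoothing}, $a-1$ and $E-1$ depend continuously on $t$ in $\W$. At $t=0$ we have $a=E=1$. The winding numbers of $a$ and $E$ are therefore zero at $t=1$, and these functions have no zeros in the closed upper half-plane. Their logarithms, normalized to vanish at infinity, belong to $\W_+$.
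\end{proof}

By the lemma, $\Theta=A/E=u\overline E/E$ is a unimodular function in $\HH^\infty$. It equals $u_{f_0}$ for $f_0=f-2\log|E|$, so $f_0\in\M$. From~\eqref{eq:aak} we have $1/E=a+b\Theta$ and $\|b/a\|_\infty<1$. Hence
\begin{equation}\label{eq:split}
f_0-f=2\log|a|+\mu+\overline\mu,\qquad\mu=\log(1+\Theta b/a)\in\HH^\infty.
\end{equation}
Since $|\operatorname{Im}\mu|\le\pi/2$,
\begin{equation}\label{eq:pi}
\|\Gamma_{\mu+\overline\mu}\|=\|\Gamma_{\overline\mu-\mu}\|\le\pi.
\end{equation}

To estimate the first term in~\eqref{eq:split}, take a constant $\omega\in\T$. The function $a+\omega b$ has a logarithm in $\W_+$, and
\begin{equation*}
u-\omega\,\frac{\overline{a+\omega b}}{a+\omega b}=\frac{A-\omega E}{a+\omega b}\in\HH^\infty.
\end{equation*}
The two unimodular functions on the left thus have the same Hankel operator. Formulae~\eqref{eq:E-line} and~\eqref{eq:widom} give
\begin{equation*}
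Q(2\log|a+\omega b|)=\Delta(f)\qquad\text{for every }\omega\in\T.
\end{equation*}
As $|b|<|a|$, the average of $\log|a+\omega b|$ over $\omega$ is $\log|a|$. Convexity of $Q$ yields
\begin{equation*}
\bigl\|2\log|a|\bigr\|_*^2\le Q(2\log|a|)\le\Delta(f).
\end{equation*}
Together with~\eqref{eq:split} and~\eqref{eq:pi}, this proves that $d_*(f)\le\sqrt{\Delta(f)}+\pi$.

\subsection{Optimality}

For $\varepsilon>0$ let $\psi(x)=4\varepsilon^2/(x^2+\varepsilon^2)$. The operator $\Ha(\psi)$ has kernel $2\varepsilon e^{-\varepsilon(s+t)}$ and is an orthogonal projection of rank one. So $Q(\psi)=1$, and the symmetric bilinear form associated with $Q$ satisfies
\begin{equation*}
Q(G,\psi)=\operatorname{Re}\tr\Ha(G)\Ha(\psi)\le\|G\|_*,\qquad G\in\dH(\R).
\end{equation*}
Since $\psi$ is positive and integrable, $\overline S_\psi\ge-\int\psi=-4\pi\varepsilon$ almost surely. For $f_0\in\M$ and $t>0$ it follows that
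\begin{equation*}
Q(f_0+t\psi)\ge\log\E\exp(\overline S_{f_0}+t\overline S_\psi)\ge Q(f_0)-4\pi\varepsilon t.
\end{equation*}
Letting $t\downarrow0$ gives $Q(f_0,\psi)\ge-2\pi\varepsilon$.

Now take $f=-(r+2\pi\varepsilon)\psi$. Every $f_0\in\M$ satisfies
\begin{equation*}
\|f_0-f\|_*\ge Q(f_0-f,\psi)\ge r.
\end{equation*}
Thus $d_*(f)\ge r$, whereas $\Delta(f)\le Q(f)=(r+2\pi\varepsilon)^2$. Letting $\varepsilon\downarrow0$ proves~\eqref{eq:bmo-sharp} and completes the proof of Theorem~\ref{thm:bmo}.\qed

\begin{question*}
Is~\eqref{eq:bmo-sharp} an equality for every $r$? Equivalently, does $\Delta(f)\ge d_*(f)^2$ hold for all real $f\in\dH(\R)$?
\end{question*}

\section{Slowly modulated observables: proof of Theorem~\ref{thm:failure}}

We need a standard compactness property of Trudinger type, and include its proof.

\begin{lemma}\label{lem:compact}
Let $2\le p<\infty$. Let $G_j$ be real functions with $[G_j]_p\le M$ and $\int_0^1G_j=0$. Then there is an almost everywhere finite function $G$ such that, along a subsequence, $e^{G_j}g\to e^Gg$ in $L_1(\R)$ for every Schwartz function $g$.
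\end{lemma}

\begin{proof}
Let $[V]_p\le M$. Write $V_I$ for the mean of $V$ over an interval $I$, and take norms with respect to normalized Lebesgue measure on $I$. For a dyadic subinterval $K$ of $I$ with halves $K',K''$, put $c_K=(V_{K'}-V_{K''})/2$. Jensen's inequality gives
\begin{equation*}
|c_K|^p\le\iint_{K'\times K''}\frac{|V(x)-V(y)|^p}{|x-y|^2}\,dx\,dy.
\end{equation*}
The squares $K'\times K''$ are disjoint, so $\sum_K|c_K|^p\le M^p$.

In the Haar expansion $V-V_I=\sum_{l\ge0}v_l$, the function $v_l$ equals $\pm c_K$ on each $K$ of generation $l$. Let $b_l^p$ be the sum of $|c_K|^p$ over that generation. For $q\ge p$ we have $\|v_l\|_q\le2^{-l/q}b_l$. H\"older's inequality then gives
\begin{equation}\label{eq:haar}
\|V-V_I\|_q\le C_pMq^{1-1/p},\qquad\Bigl\|\sum_{l\ge m}v_l\Bigr\|_p\le C_pM2^{-m/p}.
\end{equation}
By the first estimate and the exponential series, the mean of $e^{2|V-V_I|}$ over $I$ is bounded in terms of $p$ and $M$. The same estimate shows that $V_I$ changes by a bounded amount when $I$ is doubled. Consequently, for constants $C,N$ independent of $j$,
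\begin{equation}\label{eq:growth}
\int_{-T}^Te^{2|G_j|}\le CT^N,\qquad T\ge1.
\end{equation}
The second estimate in~\eqref{eq:haar} now shows that $(G_j)$ is precompact in $L_p(I)$ for every bounded $I$. Choose a subsequence converging almost everywhere to a finite limit $G$. The bound~\eqref{eq:growth} makes the functions $e^{G_j}g$ uniformly integrable with uniformly small tails, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Fix a nonzero function $g$ whose Fourier transform is smooth and has compact support in $(0,\infty)$. Multiplying $g$ by a small constant, we arrange that
\begin{equation*}
\|g\|_\infty\le\tfrac12,\qquad4\|\Gamma_{\overline g}\|_{\HS}^2\le1-e^{-\delta}.
\end{equation*}
With $\theta(x)=e^{2\pi ix}$ and $g_L(x)=g(x/L)$, set
\begin{equation*}
f_L=-2\log|1+\theta g_L|.
\end{equation*}
This is a real Schwartz function with $(f_L)_+=-\log(1+\theta g_L)$. Hence
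\begin{equation*}
u_{f_L}=\frac{\theta+\overline{g_L}}{1+\theta g_L},\qquad
\Gamma_{u_{f_L}}\xi=\Gamma_{\overline{g_L}}\Bigl(\frac{\xi}{1+\theta g_L}\Bigr),
\end{equation*}
where we used~\eqref{eq:hankel}. Dilation of the symbol does not change the Hilbert--Schmidt norm of a Hankel operator. Therefore
\begin{equation*}
e^{-\Delta(f_L)}\ge1-\|\Gamma_{u_{f_L}}\|_{\HS}^2\ge1-4\|\Gamma_{\overline g}\|_{\HS}^2\ge e^{-\delta}.
\end{equation*}

Suppose that, for some $p\in[2,\infty)$, there are $L_j\to\infty$ and $f_{0,j}\in\M$ with $[f_{L_j}-f_{0,j}]_p\le M$. Put
\begin{equation*}
G_j(y)=(f_{L_j}-f_{0,j})(L_jy),\qquad\gamma_j(y)=e^{2\pi iL_jy}g(y).
\end{equation*}
Choose the additive constant in $f_{0,j}$ so that $\int_0^1G_j=0$. The seminorm $[\,\cdot\,]_p$ is invariant under dilations, so Lemma~\ref{lem:compact} applies.

The function $e^{G_j}|1+\gamma_j|^2=\exp(-f_{0,j}(L_j\,\cdot))$ has spectrum in $[-2\pi L_j,2\pi L_j]$. The Schwartz function $\gamma_j$ has compact spectrum in $(2\pi L_j,\infty)$. These two functions are thus orthogonal:
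\begin{equation*}
0=\int_\R e^{G_j}|1+\gamma_j|^2\,\overline{\gamma_j}
=\int_\R e^{G_j}|g|^2+\int_\R e^{G_j}(1+|g|^2)\,\overline{\gamma_j}+\int_\R e^{G_j}\,\overline{\gamma_j}^{\,2}.
\end{equation*}
Pass to the subsequence given by Lemma~\ref{lem:compact}. The last two integrals tend to zero, by convergence in $L_1$ and the Riemann--Lebesgue lemma. The first integral on the right tends to $\int e^G|g|^2>0$. This contradiction proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAK} V. M. Adamyan, D. Z. Arov, M. G. Krein. Infinite Hankel matrices and generalized Carath\'eodory--Fej\'er and I.~Schur problems. \textit{Funct. Anal. Appl.} \textbf{2} (1968), 269--281.

\bibitem{BC} E. Basor, Y. Chen. A note on Wiener--Hopf determinants and the Borodin--Okounkov identity. arXiv:math/0202062.

\bibitem{BO} A. Borodin, A. Okounkov. A Fredholm determinant formula for Toeplitz determinants. \textit{Integr. Equ. Oper. Theory} \textbf{37} (2000), 386--396.

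\bibitem{Bufetov} A. I. Bufetov. The expectation of a multiplicative functional under the sine-process. arXiv:2412.20902.

\bibitem{BG} A. I. Bufetov, S. M. Gorbunov. Asymptotics of expectations of multiplicative functionals and lower bounds on the rate of convergence in the central limit theorem for the sine-$\beta$ process. arXiv:2612.49612.

\bibitem{Carlen} E. A. Carlen. Stability for the logarithmic Hardy--Littlewood--Sobolev inequality with application to the Keller--Segel equation. \textit{J. Funct. Anal.} \textbf{288} (2025).

\bibitem{DSW} B. Deng, L. Sun, J. Wei. Non-degeneracy and quantitative stability of half-harmonic maps from $\R$ to $\mathbb S$. \textit{Adv. Math.} \textbf{420} (2023).

\bibitem{Garnett} J. B. Garnett. \textit{Bounded Analytic Functions}. Academic Press, 1981.

\bibitem{GC} J. S. Geronimo, K. M. Case. Scattering theory and polynomials orthogonal on the unit circle. \textit{J. Math. Phys.} \textbf{20} (1979), 299--310.

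\bibitem{Gorbunov} S. M. Gorbunov. Gessel-type expansion for the circular $\beta$-ensemble and central limit theorem for the sine-$\beta$ process for $\beta\le2$. arXiv:2510.15172.

\bibitem{HS} H. Helson, G. Szeg\H{o}. A problem in prediction theory. \textit{Ann. Mat. Pura Appl.} \textbf{51} (1960), 107--138.

\bibitem{OPS} B. Osgood, R. Phillips, P. Sarnak. Extremals of determinants of Laplacians. \textit{J. Funct. Anal.} \textbf{80} (1988), 148--211.

\bibitem{Peller} V. V. Peller. \textit{Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{Simon} B. Simon. \textit{Orthogonal Polynomials on the Unit Circle}. Amer. Math. Soc., 2005.

\bibitem{Widom76} H. Widom. Asymptotic behavior of block Toeplitz matrices and determinants. II. \textit{Adv. Math.} \textbf{21} (1976), 1--29.

\bibitem{Widom88} H. Widom. On an inequality of Osgood, Phillips and Sarnak. \textit{Proc. Amer. Math. Soc.} \textbf{102} (1988), 773--774.

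\end{thebibliography}
\end{document}
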